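# Parallel Search with no Coordination: Sharp Lower-Order Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

A treasure is hidden in one of the boxes $1,2,\ldots$ according to a non-increasing distribution $p$ of finite mean. It is sought by $k\ge2$ agents, who know $k$ and independently run the same randomized algorithm. Korman and Rodeh showed that knowing the order of the boxes suffices for expected time $10+cT$, where $T$ is the optimal time with full coordination and $c=4k^2/(k+1)^2$. The factor $c$ is known to be optimal.

We replace the additive $10$ by a negative term that is almost linear in the position of the treasure. With $n_x=\lceil x/k\rceil$ and $\kappa=(k-1)/(k+1)$, a simple algorithm that knows only the order runs in expected time at most
$$cT-\frac{c\kappa^2}{4}\sum_x p(x)\frac{n_x}{(4+\ln n_x)^2}.$$
The coefficient $c\kappa^2/4$ is optimal for every $k$, even if $p$ is known and any additive constant is allowed. With such a constant, it is also achieved in logarithmic memory.

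More generally, for bounds of the form $O(1)+\sum_xp(x)\Phi(n_x)$, where $\Phi(y)\le cy$ is smooth with slope tending to $c$, we characterize the attainable ones by a differential inequality. Finally, with $M$ boxes and no additive term, the optimal factor is $c\,(1-\pi^2\kappa^2/L^2+O(L^{-3}))$, where $L=\ln\lceil M/k\rceil$.

## 1 Introduction

We study the parallel Bayesian search problem of Korman and Rodeh [9]. A treasure lies in box $x\in\mathbb N^+$ with probability $p(x)$. In every step each of $k\ge 2$ agents checks one box, and the search ends when some agent finds the treasure. As in [9], the agents know $k$, and time counts only queries. All distributions are non-increasing and have finite mean.

With coordination, the best algorithm $A_{cord}$ checks the next $k$ boxes in each step, so it reaches box $x$ at time $n_x=\lceil x/k\rceil$. In a *non-coordinating* algorithm, all agents run the same protocol with independent coins. Such algorithms need no communication and tolerate crashes, and the question is how much time they lose.

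Let $\mathbb T(A,x)$ be the expected time that $k$ agents running $A$ need to find a treasure in box $x$, and let $\mathbb T(A)=\sum_xp(x)\mathbb T(A,x)$. Thus $\mathbb T(A_{cord})=\sum_xp(x)n_x$. Throughout,
$$\kappa=\frac{k-1}{k+1}\in\left[\tfrac13,1\right),\qquad h=1+\kappa,\qquad c=h^2=\frac{4k^2}{(k+1)^2}.$$
Note that $h/k=1-\kappa$ and $c/k=1-\kappa^2\le 8/9$.

The main theorem of [9] gives a non-coordinating algorithm, using only the order of the boxes, with
$$\mathbb T(A_{universal})\le 10+c\,\mathbb T(A_{cord}).$$
The factor $c$ cannot be reduced [4, 5]. Our aim is to find the correct terms that follow it.

### 1.1 Our Results

Algorithm $A_{universal}$ draws its $t$-th box from a window of about $\frac{k+1}2t$ boxes. We use a slightly wider window. Let
$$m_t=\frac{k+1}{2}\,t+\frac{k-1}{4}\cdot\frac{t}{2+\ln t}.$$
At step $t$ of Algorithm $A_{wide}$, an agent draws a uniform real number $\xi\in(0,m_t]$, conditioned on not having checked box $\lceil\xi\rceil$ before. It then checks that box.

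**Theorem 1.** *For every $k\ge2$ and every $p$,*
$$\mathbb T(A_{wide})\le c\,\mathbb T(A_{cord})-\frac{c\kappa^2}{4}\sum_xp(x)\frac{n_x}{(4+\ln n_x)^2}.$$

The logarithmic-memory algorithm of [9] guarantees $2+4\,\mathbb T(A_{cord})$, which gives no speedup for $k\le4$. We show that small memory costs nothing in the first two terms. The price is an unspecified additive constant and more local computation.

**Theorem 2.** *There is an absolute constant $a$, and for every $k\ge2$ a non-coordinating algorithm $A_{small}$, such that for every $p$,*
$$\mathbb T(A_{small})\le a+c\,\mathbb T(A_{cord})-\frac{c\kappa^2}{4}\sum_xp(x)\frac{n_x}{(5+\ln n_x)^2}.$$
*In its first $t$ steps, an agent uses $O(\log kt)$ bits of memory and $O(\log kt)$ random bits.*

We next determine how far such bounds can be pushed. Call a non-decreasing $\Phi:[0,\infty)\to[0,\infty)$ a *target* if, for large $y$, it is continuously differentiable and at most $cy$, and $\Phi'(y)\to c$. Its *gain* $W(s)\ge0$ is defined for large $s$ by
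$$\frac{cy}{\Phi(y)}=1+\kappa^2\,W(\ln\Phi(y)).\tag{1}$$

**Theorem 3.** *For every $k\ge 2$ and every target $\Phi$, the following are equivalent.*

1. *Some non-coordinating algorithm has $\mathbb T(A,x)<\infty$ for all $x$, and $\mathbb T(A,x)\le\Phi(x/k)$ for all large $x$.*
2. *There is a constant $a$ such that for every $p$, some non-coordinating algorithm, which may depend on $p$, has $\mathbb T(A)\le a+\sum_xp(x)\Phi(n_x)$.*
3. *On some half-line $[s_0,\infty)$ there is a non-negative $C^1$ function $z$ with*
$$(1+z)z'+z^2+W\le0.\tag{2}$$

We call such targets *attainable*. The criterion yields a whole sequence of sharp terms. Let $Q_1(s)=s$ and $Q_{i+1}(s)=s\,Q_i(\ln s)$, so that $Q_2(s)=s\ln s$, and so on. For $j\ge1$ and $\gamma>0$, let
$$V_{j,\gamma}=\frac14\left(\frac1{Q_1^2}+\dots+\frac1{Q_{j-1}^2}+\frac{\gamma}{Q_j^2}\right).$$

**Corollary 4.** *A target that equals $cy\,(1-\kappa^2V_{j,\gamma}(\ln y))$ for large $y$ is attainable if and only if $\gamma\le1$.*

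The case $j=1$ shows that the coefficient $c\kappa^2/4$ in Theorems 1 and 2 cannot be increased. This holds whatever the additive constant, and even for algorithms that know $p$.

Our last result concerns distributions supported on the first $M$ boxes.

**Theorem 5.** *Let $k\ge2$ and $L=\ln\lceil M/k\rceil$. There is a non-coordinating algorithm, depending only on $k$ and $M$, such that for every $p$ on $M$ boxes,*
$$\frac{\mathbb T(A)}{\mathbb T(A_{cord})}\le\frac{c}{1+\pi^2\kappa^2/(L+16)^2}.$$
*If $L\ge9$, there is a $p$ on $M$ boxes for which every non-coordinating algorithm has*
$$\frac{\mathbb T(A)}{\mathbb T(A_{cord})}>\frac{c}{1+\pi^2\kappa^2/(L-5)^2}.$$

### 1.2 Related work

Fraigniaud, Korman and Rodeh [4] considered a treasure placed by an adversary, and proved that the best value of $\limsup_x\mathbb T(A,x)/x$ is $c/k$. Item 1 of Theorem 3 refines that result. Korman and Rodeh [9] proved the bounds quoted above, and found an optimal algorithm $A^\star$ for each known $p$. The journal paper [5] has the same bound $10+c\,\mathbb T(A_{cord})$, and shows that its factor is optimal when only the order is known. We know of no later improvement. Other work treats expected speedup for a uniformly placed treasure [8], selfish searchers [10], and weakly communicating agents [3].

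Several of our tools come from these papers. Sampling from a growing window, and describing an algorithm by its probabilities of not having checked each box, are from [4]. The comparison function in our lower bound is the continuous form of $A^\star$, and its optimality is an instance of the main lemma of [4, 9]. What we add is a relation between the window and the running time, which reduces both the upper and the lower bounds to one differential equation.

Inverse-square logarithmic corrections are known in other problems. López-Ortiz and Schuierer [11] found one for a single searcher on rays, both with and without a known bound on the distance. Terms in $\pi^2/\ln^2M$ occur in finite versions of the inequalities of Carleman and Hardy [1, 12]. The threshold $1/4$ and the substitution used for Corollary 4 come from classical oscillation theory [6, 7]. Algorithm $A_{small}$ uses a randomly shifted van der Corput sequence [2].

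## 2 Only the Order is Known

### 2.1 Preliminaries

Following [4, 9], let $A(x,t)$ be the probability that a single agent has not checked $x$ by time $t$. Then
$$\mathbb T(A,x)=\sum_{t\ge0}A(x,t)^k,\qquad \sum_x\bigl(1-A(x,t)\bigr)\le t.\tag{3}$$

We measure positions in units of $k$ boxes, so box $x$ is the interval $J_x=\left(\frac{x-1}k,\frac xk\right]$. A *window* is a function $Y$ with $Y(0)=0$ and $Y(t)\ge Y(t-1)+1/k$ for all integers $t\ge1$. At step $t$, Algorithm $A_Y$ draws a uniform point of $(0,Y(t)]$ outside the boxes it has checked, and checks the box containing that point.

For any $Y$ we write $u(t)=Y(t)-t/k$. For a window, we let $j(y)$ be the first integer $t$ with $Y(t)\ge y$. The next two lemmas are proved in Appendix A.

**Lemma 6.** *Let $Y$ be a window, and let $F$ be non-decreasing with*
$$u(t)\bigl(F(t+1)-F(t)\bigr)\le F(t)-t$$
*for all integers $t\ge1$. Then $\mathbb T(A_Y,x)\le k\int_{J_x}F(j(y))\,dy\le F(j(x/k))$.*

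Rounding time up to an integer costs an additive constant. The second lemma pays for it with the rounding already present in $n_x$. Let $\beta=1+\kappa/4$. Derivatives of concave functions are taken from the right.

**Lemma 7.** *Let $Y$ and $F$ be continuous, increasing and concave on $[0,\infty)$. Suppose that $Y(0)=0$, that $1/k\le Y'\le\beta/h$ and $F'\le\beta h$, and that $uF'\le F-t$ for $t\ge1$.*

*Suppose also that for each $n=n_x$ with $p(x)>0$, there is a number $\mu_n\ge c(1-\kappa^2/25)$ such that $F(t)\le\mu_nY(t)$ whenever $Y(t)\le n$. Then*
$$\mathbb T(A_Y)\le\sum_xp(x)\,\mu_{n_x}n_x.$$

### 2.2 A Wider Window

*Proof of Theorem 1.* With $\ln^+t=\ln\max(1,t)$, set
$$\epsilon(t)=\frac{\kappa}{4+\kappa+2\ln^+t},\qquad Y(t)=\frac{t}{h(1-\epsilon(t))},\qquad F(t)=ht\,(1+\epsilon(t)).$$
Equivalently,
$$hY=t+\frac\kappa2\cdot\frac{t}{2+\ln^+t},\qquad \frac Fh=t+\frac\kappa2\cdot\frac{t}{2+\kappa/2+\ln^+t}.$$
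So $kY(t)=m_t$ for integers $t\ge1$, and $A_Y=A_{wide}$. For $b\ge2$, the function $t/(b+\ln^+t)$ is concave with derivative in $(0,\frac12]$. This gives the concavity and slope conditions of Lemma 7.

For $t\ge1$ we have $t\epsilon'=-2\epsilon^2/\kappa$, and so
$$u=\frac th\cdot\frac{\kappa+(1-\kappa)\epsilon}{1-\epsilon},\qquad F'=h\left(1+\epsilon-\frac{2\epsilon^2}\kappa\right),\qquad F-t=t\,(\kappa+h\epsilon).$$
Multiplying out,
$$F-t-uF'=\frac{2(1-\kappa)\,\epsilon^3\,t}{\kappa(1-\epsilon)}\ge0.$$

Finally, $F=c(1-\epsilon^2)Y$. If $Y(t)\le n$ then $t\le2n$, and hence $\epsilon(t)\ge\kappa/(8+2\ln n)$. Lemma 7 therefore applies with
$$\mu_n=c\left(1-\frac{\kappa^2}{4(4+\ln n)^2}\right).\qquad\square$$

Since $F'\le5/2$, Lemma 6 also gives a bound for each box separately:
$$\mathbb T(A_{wide},x)\le\frac52+\mu_{n_x}\frac xk\le 7n_x.\tag{4}$$

By (3), the running time depends only on the numbers $A(x,t)$. Algorithm $A_{small}$ imitates those of $A_{wide}$ from a short random seed, with a delay that is negligible compared with the gain in Theorem 1. The algorithm and the proof of Theorem 2 are in Appendix B.

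## 3 The Distribution is Known

### 3.1 Main Lemma

The upper bound rested on the inequality $uF'\le F-t$. When equality holds, together with a suitable end condition, $F$ is a lower bound as well. The proof is in Appendix C.

**Lemma 8.** *Let $Y$ and $F$ be $C^1$ on $[0,t_1]$, with*
$$Y'>0,\qquad u>0,\qquad uF'=F-t,\qquad F'(t_1)=\frac k{k+1}.\tag{5}$$
*Let $\Psi$ be non-decreasing, with $F(t)>\Psi(Y(t)+1)$ on $[0,t_1]$. Then there is a non-increasing $p$ on $\lceil kY(t_1)\rceil$ boxes such that every non-coordinating algorithm has $\mathbb T(A)>\sum_xp(x)\Psi(n_x)$.*

### 3.2 A Differential Equation

Let $\Phi$ be either a target, or the linear function $cy/(1+\kappa^2\omega^2)$ with $0<\omega\le1$. By (1), $W\to0$ in the first case and $W\equiv\omega^2$ in the second.

We consider only a range $s\ge s_0$ on which $W$ is $C^1$ and $0\le W\le1$, and on which $0<\Phi'(y)\le0.9k$ for $y=\Phi^{-1}(e^s)$. For a target every large $s_0$ will do, and for a linear function every $s_0$ will do.

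Let $z>-1$ be a solution, on some interval, of
$$(1+z)z'+z^2+W=0.\tag{6}$$
Such a $z$ is non-increasing. For a real number $d$, its *curve with shift $d$* is
$$t=d+\frac{e^s}h(1-\kappa z),\qquad F=d+e^s,\qquad Y=\frac dk+\frac{e^s}c(1+\kappa^2W).$$
By (1), along this curve
$$F=d+\Phi(Y-d/k).\tag{7}$$
The next two statements are proved in Appendix D.

**Lemma 9.** *Along a curve, $t$ is increasing in $s$. As functions of $t$, $Y$ and $F$ are $C^1$ and satisfy $Y'>0$, $u>0$ and $uF'=F-t$. Moreover,*
$$\frac h{F'(t)}=1-\kappa z-\kappa z'=1-\kappa+\kappa\,\frac{1+W}{1+z}.\tag{8}$$

**Claim 10.** *(a) If (2) has a non-negative solution on some half-line, then so does (6), and this solution is $O(1/s)$.*

*(b) Otherwise, let $d>0$ and let $z$ solve (6) with $z(s_0)=(1+hde^{-s_0})/\kappa$. Then over some interval $[s_0,s_1]$, its curve with shift $d$ starts at $t=0$ and satisfies (5).*

### 3.3 Attainable Bounds

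A positive shift raises $F$ above $\Phi(Y)$, and a negative shift lowers it. This absorbs additive constants in both directions.

*Proof of Theorem 3.* Item 1 implies item 2, because the finitely many exceptional boxes contribute at most a constant.

**Item 2 implies item 3.** Suppose item 3 fails, and let $a\ge0$. Take the curve of Claim 10(b) with $d=10(a+k)$. By (7),
$$a+\Phi(Y+1)\le a+(F-d)+0.9(d+k)<F.$$
Lemma 8 with $\Psi=a+\Phi$ gives a distribution that violates item 2 for this $a$. As $a$ was arbitrary, item 2 fails.

**Item 3 implies item 1.** Take the solution of Claim 10(a). As $s\to\infty$, both $z$ and $W$ tend to $0$, and $t\to\infty$. By (8) and (7), $F'\to h<2$ and $Y'\to h/c>1/k$.

Use the shift $-d$, where $d\ge60$ is so large that the curve is defined for all $t\ge0$, with $F'\le3$ and $Y'\ge1/k$ there. Then $u$ is non-decreasing. For each $t\ge1$, the mean value theorem gives a $\theta\in(t,t+1)$ with
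$$u(t)\bigl(F(t+1)-F(t)\bigr)\le u(\theta)F'(\theta)=F(\theta)-\theta\le F(t)+3-t.$$
Reset $Y(0)$ to $0$. Since $u(1)>0$, this makes $Y$ a window, and Lemma 6 applies with $F+3$ in place of $F$. In particular, all the times $\mathbb T(A_Y,x)$ are finite.

For large $x$, we have $j=j(x/k)\ge2$ and $Y(j-1)<x/k$. Hence, by (7),
$$\mathbb T(A_Y,x)\le F(j-1)+6\le6-d+\Phi\left(\frac{x+d}k\right)\le\Phi\left(\frac xk\right)+6-\frac d{10}\le\Phi\left(\frac xk\right).\qquad\square$$

### 3.4 Iterated Logarithms

*Proof of Corollary 4.* We have $V_{j,\gamma}=O(s^{-2})$, $V_{j,\gamma}'=O(s^{-3})$ and $\ln\Phi(y)=\ln y+O(1)$. So (1) gives $W=V_{j,\gamma}+O(s^{-3})$.

Set $V_{0,\gamma}=(\gamma-1)/4$. For $i\ge1$, the substitution $z(s)=\left(\frac12+\eta(\ln s)\right)/s$ gives
$$s^2\,(z'+z^2+V_{i,\gamma})(s)=(\eta'+\eta^2+V_{i-1,\gamma})(\ln s).\tag{9}$$

Suppose $\gamma\le1$. Starting from the zero function, (9) shows by induction that $z_i=\frac12(1/Q_1+\dots+1/Q_i)$ satisfies $z_i'+z_i^2+V_{i,1}=0$. For large $s$, the function $z=z_{j+1}$ is positive and decreasing, so
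$$(1+z)z'+z^2+W\le W-V_{j+1,1}\le-\frac1{4Q_{j+1}^2}+O(s^{-3})<0.$$
The target is therefore attainable.

Suppose now that $\gamma>1$ and the target is attainable. The solution of Claim 10(a) has $z=O(1/s)$, and then $z'=O(s^{-2})$ by (6). Hence $z'+z^2+V_{j,\gamma}=O(s^{-3})$.

Fix $\gamma'\in(1,\gamma)$. Since $s^{-3}=o(Q_j^{-2})$, we get $z'+z^2+V_{j,\gamma'}\le0$ for large $s$. Applying (9) $j$ times gives a function $\eta$ on a half-line with $\eta'+\eta^2+\delta^2\le0$, where $\delta=\frac12\sqrt{\gamma'-1}$. Then the bounded function $\arctan(\eta/\delta)$ has derivative at most $-\delta$ on a half-line, which is impossible. $\square$

**Remark.** The gain has to be stated as an average over boxes: a bound in terms of $\mathbb T(A_{cord})$ alone cannot save more than $c-1$. To see this, let $T>1$ and $1<c'<c$. By Corollary 4, for every $a$ there is a $p'$ on which all non-coordinating algorithms need time more than $a+c'\,\mathbb T(A_{cord})$. For large $a$, Theorem 1 forces $\mathbb T(A_{cord})>T$ on $p'$. Mix $p'$ with a point mass on box 1 so that $\mathbb T(A_{cord})=T$. On the mixture, every non-coordinating algorithm needs time at least $1+c'(T-1)$.

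## 4 Finitely Many Boxes

We now prove Theorem 5. Both halves use Section 3.2 with $\Phi(y)=\mu y$, where $\mu=c/(1+\kappa^2\omega^2)$. Here (2) has no non-negative solution on a half-line, since such a solution would have $z'\le-\omega^2/(1+z(s_0))$. Also, separating variables in (6) gives
$$s_1-s_0=\int_{z(s_1)}^{z(s_0)}\frac{1+z}{z^2+\omega^2}\,dz.\tag{10}$$

### 4.1 Lower Bound

Let $\omega=\pi/(L-5)<1$, and take the curve of Claim 10(b) with $d=e^{s_0}=16$. Since $\mu<c\le16\kappa^2$, equation (7) gives
$$\mu(Y+1)=F-16+\mu\left(\frac{16}k+1\right)<F-16\kappa^2+c\le F.$$
So Lemma 8 gives a $p$ on which every non-coordinating algorithm has $\mathbb T(A)>\mu\,\mathbb T(A_{cord})$.

It remains to count the boxes of $p$. We have $z(s_0)=1+2/\kappa\le7$. By (10),
$$s_1-s_0\le\int_{-1}^7\frac{1+z}{z^2+\omega^2}\,dz\le\frac\pi\omega+\int_1^7\frac{dz}z=L-5+\ln7.$$
Therefore
$$Y(t_1)\le8+e^{s_1}\le8+112\,e^{L-5}\le e^L-1<M/k,$$
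and $p$ is supported on the first $M$ boxes. $\square$

### 4.2 Upper Bound

Let $\omega=\pi/(L+16)<1/5$. Take the curve with shift $0$ that starts from $z(s_0)=1/6$ at $e^{s_0}=h/(1-\kappa/6)$, and ends when $z(s_1)=-1/6$. It is defined on an interval $1\le t\le t_1$. By (10),
$$s_1-s_0=\frac2\omega\arctan\frac1{6\omega}\ge\frac\pi\omega-12=L+4,$$
and so $Y(t_1)\ge e^L=\lceil M/k\rceil$.

Extend $F$ and $Y$ linearly to $[0,1]$, with $F(0)=Y(0)=0$. Beyond $t_1$, extend them with slopes $1$ and $1/k$ respectively. Then $F=\mu Y$ on $[0,t_1]$, and $\mu\ge c(1-\kappa^2/25)$. We check the remaining conditions of Lemma 7.

* **Concavity.** On $[0,1)$ we have $F'=h/(1-\kappa/6)$. By the first form of (8), $F'$ does not increase at $t=1$. By the second form, it decreases on $[1,t_1)$ and satisfies $h/F'\le1-\kappa+\frac{26}{25}\cdot\frac65\kappa\le h$ there. So on $[0,t_1)$ we have $F'\ge1$ and $Y'\ge1/\mu>1/k$, and both functions are concave on $[0,\infty)$.
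* **Slopes.** The upper bounds on $F'$ and $Y'$ need checking only at $t=0$. They follow from $\beta(1-\kappa/6)\ge1+\kappa/24\ge1+\kappa^2\omega^2$.
* **The inequality $uF'\le F-t$.** On $[1,t_1)$ it is an equality, by Lemma 9. Since $F'\ge1$ there, $u(t_1)\le F(t_1)-t_1$. From $t_1$ on, $F'=1$ and both $u$ and $F-t$ are constant.

Lemma 7 now gives $\mathbb T(A_Y)\le\mu\,\mathbb T(A_{cord})$ for every $p$ on $M$ boxes. A query to a box beyond $M$ is simply an idle step. $\square$

# Appendix

## A Analysis of Window Algorithms

### A.1 Proof of Lemma 6

Every box checked before step $t$ meets $(0,Y(t-1)]$, and so lies inside $(0,Y(t)]$. The set sampled at step $t$ therefore has length exactly $u(t)+1/k$, whatever the history. Let $\phi_t(x)$ be the fraction of $J_x$ that lies in $(0,Y(t)]$. Then
$$A_Y(x,t)=\prod_{i=1}^t\left(1-\frac{\phi_i(x)}{ku(i)+1}\right).\tag{11}$$

Put $r_i=ku(i)/(ku(i)+1)$ and $N(y,t)=\prod_{i=j(y)}^tr_i$, where an empty product is $1$. For each $x$, at most one $i$ has $0<\phi_i(x)<1$. So (11) says that $A_Y(x,t)=k\int_{J_x}N(y,t)\,dy$. By Jensen's inequality and (3), it suffices to show that $\sum_{t\ge0}N(y,t)^k\le F(j(y))$.

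Bernoulli's inequality gives $r_t^k\le u(t)/(u(t)+1)$. Let $R_t=F(t)-t$, which is non-negative by the hypothesis. The hypothesis can be rewritten as $u(t)(1+R_{t+1})\le(u(t)+1)R_t$. Hence $R_t\ge r_t^k(1+R_{t+1})$. Iterating from $j=j(y)$, we get
$$\sum_{t\ge0}N(y,t)^k=j+\sum_{t\ge j}\prod_{i=j}^tr_i^k\le j+R_j=F(j).\qquad\square$$

### A.2 Proof of Lemma 7

By concavity, $F(t+1)-F(t)\le F'(t)$, so Lemma 6 applies. Its bound is non-decreasing in $x$, while $p$ is non-increasing. Apply Chebyshev's sum inequality to each set of $k$ boxes with the same value of $n_x$. With $\tau=Y^{-1}$, this gives
$$\mathbb T(A_Y)\le\sum_xp(x)I_{n_x},\qquad\text{where }I_n=\int_{n-1}^nF(\lceil\tau(y)\rceil)\,dy.$$

Let $g(t)=\lceil t\rceil-t-\frac12$. By concavity,
$$F(\lceil t\rceil)\le F(t)+\frac{\beta h}2+F'(t)g(t).$$
The integral of $g$ over any interval is at most $1/8$. The function $F'Y'$ is non-negative, non-increasing and at most $\beta^2$. So the second mean value theorem for integrals gives
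$$\int_{n-1}^nF'(\tau(y))\,g(\tau(y))\,dy=\int_{\tau(n-1)}^{\tau(n)}F'Y'g\,dt\le\frac{\beta^2}8.$$
Writing $\theta=\beta/h$, we obtain
$$I_n\le\mu_n\left(n-\frac12\right)+\frac c2\left(\theta+\frac{\theta^2}4\right).$$

For $k=2$ we have $\theta=\frac{13}{16}$, and $\theta+\theta^2/4=\frac{1001}{1024}<1-\frac1{225}$. For $k\ge3$ we have $\theta\le\frac34$, and $\theta+\theta^2/4\le\frac{57}{64}<1-\frac1{25}$. In both cases $c(\theta+\theta^2/4)\le\mu_n$, and so $I_n\le\mu_nn$. $\square$

## B Logarithmic Memory

We prove Theorem 2. Write $A=A_{wide}$. All implied constants in this section are absolute.

By (11), $A(x,t)$ is non-decreasing in $x$. It equals $1$ for $x>kt$, because $m_t\le kt$. Since $A$ never repeats a box, and $ku(i)\ge(k-1)i/2$, we also have
$$\sum_{x\le kt}\bigl(1-A(x,t)\bigr)=t,\qquad 1-A(1,t)\le\frac{4(1+\ln t)}k.\tag{12}$$

**The algorithm.** An agent has random bits $b_1,b_2,\ldots$, which it draws when first needed and then stores. Write $x-1=\sum_{i\ge1}x_i2^{i-1}$ in binary, and let
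$$U_x=\sum_{i\ge1}(x_i\oplus b_i)\,2^{-i}.$$
Each $U_x$ is uniform in $[0,1]$.

For $x\le kt$, the *test of $(x,t)$* deterministically computes approximations $\tilde U$ of $U_x$ and $\tilde A$ of $A(x,t)$, each with error at most $1/(4kx)$. It accepts if $\tilde U\ge\tilde A-1/(2kx)$. Thus it accepts whenever $U_x\ge A(x,t)$, and it accepts only if $U_x\ge A(x,t)-1/(kx)$.

The agent works in rounds. In round $t$ it scans $x=1,\ldots,kt$, and checks $x$ if $t$ is the first round whose test accepts $x$. It decides this by recomputing the earlier tests.

Each factor of (11) lies in $[0,1]$. Using a power series for the logarithm, it can be evaluated to accuracy $1/\mathrm{poly}(kt)$ with $O(\log kt)$-bit arithmetic. So the first $t$ rounds need $O(\log kt)$ bits of memory and of randomness.

**Counting the queries.** Fix $t$, and let $B=2^\ell\in[k\sqrt t,\,2k\sqrt t)$. Split the boxes into consecutive runs of length $B$, starting from box 1. Within a run, the first $\ell$ digits of $U_x$ take every value exactly once. Hence, for $v\in[0,1]$, the number of $x$ in a run with $U_x\ge1-v$ is within $1$ of $Bv$.

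Now let $1\ge v_1\ge\dots\ge v_{kt}\ge0$, and put $v_x=0$ for $x>kt$. Consider a run whose first and last values are $v'$ and $v''$. The number of its boxes $x\le kt$ with $U_x\ge1-v_x$ lies between $Bv''-1$ and $Bv'+1$, while the sum of its $v_x$ lies between $Bv''$ and $Bv'$. Summing over the runs,
$$\Bigl|\#\{x\le kt:U_x\ge1-v_x\}-\sum_xv_x\Bigr|\le Bv_1+\lceil kt/B\rceil.$$

Apply this once with $v_x=1-A(x,t)$, and once with $v_x=\min\left(1,\,1-A(x,t)+\frac1{kx}\right)$. By (12), for every seed, the number of queries in the first $t$ rounds is within $O(\sqrt t\ln 2t)=O(t^{2/3})$ of $t$. In particular, the first $t$ steps span $O(t)$ rounds, which gives the stated bounds on memory and randomness.

**Running time.** Let $X$ be the first round in which some agent checks $x$. Then $\Pr[X>t]\le A(x,t)^k$, so $\mathbb EX\le\mathbb T(A,x)$. By Jensen's inequality and (4),
$$\mathbb T(A_{small},x)\le\mathbb E\bigl[X+O(X^{2/3})\bigr]\le\mathbb T(A,x)+O(n_x^{2/3}).$$
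On the other hand, since $c\kappa^2\ge16/81$,
$$\frac{c\kappa^2}4\left(\frac n{(4+\ln n)^2}-\frac n{(5+\ln n)^2}\right)=\Omega\left(\frac n{(5+\ln n)^3}\right).$$
This exceeds the $O(n^{2/3})$ term once $n$ is larger than an absolute constant. Theorem 2 now follows from Theorem 1. $\square$

## C Proof of the Main Lemma

We build a continuous search process with running time $F$, and a distribution for which it is optimal.

Let $\bar y=Y(t_1)$ and $t_2=k\bar y>t_1$. Extend $Y$ by the constant $\bar y$ on $[t_1,t_2)$, so that $u(t)=(t_2-t)/k$ there. For $0<y\le\bar y$, let $\tau(y)$ be the least $t\ge0$ with $Y(t)\ge y$. For $0\le t<t_2$, define
$$S(t)=\exp\left(-\int_0^t\frac{dr}{ku(r)}\right),\qquad N(y,t)=\min\left(1,\frac{S(t)}{S(\tau(y))}\right),\qquad w(y)=S(\tau(y))^{k-1}.$$
Put $w(y)=0$ for $y>\bar y$, and let $p(x)$ be proportional to $\int_{J_x}w$. This $p$ is non-increasing and is supported on $\lceil k\bar y\rceil$ boxes.

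**The number of queries of $N$.** We have
$$\int_0^{Y(t)}\frac{dy}{S(\tau(y))}=\frac{u(t)}{S(t)}.$$
Indeed, both sides are continuous, equal $Y(0)$ at $t=0$, and have derivative $Y'/S$ for $t\ne t_1$. Since $N(y,t)=1$ for $y>Y(t)$, it follows that
$$\int_0^{\bar y}\bigl(1-N(y,t)\bigr)\,dy=Y(t)-u(t)=\frac tk.\tag{13}$$

**The running time of $N$.** On $[0,t_1]$, the equation $uF'=F-t$ gives $\bigl((F-t)S^k\bigr)'=-S^k$. On $[t_1,t_2)$, $S(t)$ is proportional to $t_2-t$. So by the end condition in (5),
$$\int_{t_1}^{t_2}S^k\,dt=\frac{k\,u(t_1)}{k+1}\,S(t_1)^k=\bigl(F(t_1)-t_1\bigr)S(t_1)^k.$$
Together, these give $\int_\tau^{t_2}S^k\,dt=(F(\tau)-\tau)S(\tau)^k$ for all $\tau\le t_1$. Hence
$$\int_0^{t_2}N(y,t)^k\,dt=F(\tau(y)).\tag{14}$$

**No algorithm does better.** Given a non-coordinating algorithm $A$, let $H(y,t)=A(\lceil ky\rceil,\lfloor t\rfloor)$. Then
$$w\,(H^k-N^k)\ge k\,w\,N^{k-1}(H-N)\ge k\,S(t)^{k-1}(H-N).$$
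The first inequality is convexity. The second is an equality for $y\le Y(t)$. For $y>Y(t)$ it holds because $N=1\ge H$ and $w(y)\le S(t)^{k-1}$.

By (3) and (13), the right-hand side has a non-negative integral over $y\in(0,\bar y]$. Integrating over $t\in[0,t_2)$ as well, and using (3) and (14), we get
$$\int_0^{\bar y}w(y)\,\mathbb T(A,\lceil ky\rceil)\,dy\ge\int_0^{\bar y}w(y)\,F(\tau(y))\,dy.$$
Finally, for $y\in J_x$ we have $n_x=\lceil y\rceil\le Y(\tau(y))+1$, and so $F(\tau(y))>\Psi(n_x)$. Dividing by $\int w$ proves Lemma 8. $\square$

## D Solutions of the Differential Equation

### D.1 Proof of Lemma 9

Equation (6) gives $-z-z'=\frac{1+W}{1+z}-1$. So the last two expressions in (8) are equal, and they are positive. Denote their value by $D$. Then $dt/ds=e^sD/h>0$ and $dF/ds=e^s$, which proves (8). By (7), $Y'=F'/\Phi'>0$.

Using $h/k=1-\kappa$, we compute
$$F-t=\frac{e^s\kappa(1+z)}h>0,$$
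$$u=\frac{e^s}c\Bigl(1+\kappa^2W-(1-\kappa)(1-\kappa z)\Bigr)=\frac{e^s\kappa(1+z)}c\,D.$$
Thus $u=(F-t)D/h=(F-t)/F'>0$. $\square$

### D.2 Proof of Claim 10

(a) Let $\bar z\ge0$ satisfy (2) on $[s_0,\infty)$, increasing $s_0$ if necessary. Let $z$ solve (6) with $z(s_0)=\bar z(s_0)$. The function $-(z^2+W)/(1+z)$ is locally Lipschitz in $z>-1$, so the comparison theorem for ordinary differential equations gives $z\ge\bar z\ge0$. Since $z$ is also non-increasing, it exists on the whole half-line.

While $z>0$, we have $(1/z)'\ge1/(1+z(s_0))$. If $z$ reaches $0$, it stays there. So $z=O(1/s)$.

(b) The initial value makes $t=0$ at $s_0$. Since $z(s_0)>1\ge W(s_0)$, equation (8) gives $F'(0)>h>1$.

If $z$ never became negative, it would exist for all $s\ge s_0$ and satisfy (2), contrary to the assumption. Once $z$ is negative, $z'\le-z^2$ stays bounded away from $0$. So $z$ tends to $-1$ at some finite value of $s$, and then $F'\to0$ by (8). By continuity, $F'=k/(k+1)$ at some earlier point $s_1>s_0$. The other conditions in (5) hold by Lemma 9. $\square$
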